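\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Bx}{Box}

\title{The Price of Properness:\\
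Learning Lipschitz Maps and Convex Functions in Gaussian Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study proper learning of $1$-Lipschitz maps $\R^d\to\R^m$ under the Gaussian
distribution. At constant error per coordinate, improper learning takes polynomial time
for every $m$. Lange, Marcussen, and Vasilyan recently showed that proper learning does
too when $m=1$. We show that the cost of properness is governed by the output dimension.

Assuming that planted cliques in hypergraphs are hard to detect, there is an explicit
$1$-Lipschitz target for which no polynomial-time learner can noticeably beat the zero
predictor, even with a hypothesis of Lipschitz constant $m^{1/4-\eta}$. On the positive
side, we give an agnostic proper learner with running time
\[
  (d+m)^{m\cdot\poly(1/\eps)},
\]
based on a closed-form local version of Kirszbraun extension. The exponent is optimal up
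to a logarithmic factor: under the exponential form of Feige's random 3-SAT hypothesis,
time $2^{\Omega(m)}$ is necessary. Under the same hypothesis, properly learning
real-valued \emph{convex} Lipschitz functions takes time $2^{\Omega(d)}$, so the known
exponential-time algorithm is essentially optimal. The lower bounds hold for noiseless
labels and for every efficiently evaluable representation of the hypothesis.
\end{abstract}

\section{Introduction}

A map $g:\R^d\to\R^m$ is $L$-Lipschitz if
\[
  |g(x)-g(x')|\le L|x-x'|\qquad\text{for all }x,x'\in\R^d,
\]
where both norms are Euclidean. Many uses of this condition in learning concern maps with
many outputs, such as vectors of class scores, embeddings, denoisers, and layers of a
network. The condition must hold at every pair of inputs, including pairs chosen by an
adversary, while accuracy is measured on random inputs. We ask what it costs to meet both
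requirements when the inputs are standard Gaussian.

\paragraph{One output vs.\ many outputs.}
Each coordinate of a $1$-Lipschitz map has variance at most one, so the natural measure of
error is the root mean square error per coordinate. Polynomial regression achieves error
$\eps$ in time $\poly(m)\,d^{O(1/\eps^2)}$, but its output is not Lipschitz. For $m=1$,
Lange, Marcussen, and Vasilyan~\cite{LMV2} repaired this defect. They gave a \emph{proper}
learner, one whose hypothesis is itself $1$-Lipschitz, with running time
$d^{\poly(1/\eps)}$. Running their algorithm on each coordinate guarantees only the
Lipschitz constant $\sqrt m$. This leaves a basic question open.
\begin{quote}
\emph{Can a Lipschitz map be learned efficiently with a Lipschitz constant that does not
grow with the number of outputs?}
\end{quote}
The authors of~\cite{LMV2} also suggest that their method, constrained regression followed
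by local correction, may apply to other geometric constraints. Convexity is the obvious
candidate. Convex Lipschitz functions can be learned properly from $d^{O(1/\eps^2)}$
samples, but the known algorithm takes time $\exp(\widetilde O(d/\eps^2))$~\cite{FPMMN}.
\begin{quote}
\emph{Is there an efficient algorithm for convex regression whose output is convex?}
\end{quote}

\subsection{Our results}

Under standard average-case assumptions, stated in Section~\ref{sec:assumptions}, the
answer to both questions is no. For the first, the Lipschitz constant must grow
polynomially, even if we ask only for a small advantage over predicting zero.

\begin{theorem}[Hardness with polynomial slack (Theorem~\ref{thm:slack}, informal)]
\label{thm:i-slack}
Assume the hypergraphic planted clique conjecture, and fix $0<\eta<1/4$. There are
$1$-Lipschitz maps $g:\R^{\poly(m)}\to\R^m$ with $\E|g|^2=\Omega(m)$ for which no
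polynomial-time learner outputs a hypothesis $H$ satisfying
\[
  \Lip(H)\le m^{1/4-\eta}\qquad\text{and}\qquad \E|H-g|^2\le(1-\eta)\,\E|g|^2 .
\]
\end{theorem}

The target is fixed, and outside a set of measure $e^{-\Omega(m)}$ it is given by a
one-line formula. The obstacle is therefore not a lack of information. If the conjecture
holds against circuits, then no polynomial-size circuit computes such an $H$.

Next we determine, up to a logarithm in the exponent, the time needed for a
$1$-Lipschitz hypothesis. Write $\opt$ for the least error of a $1$-Lipschitz map.

\begin{theorem}[Agnostic proper learning (Theorem~\ref{thm:learner}, informal)]
\label{thm:i-learner}
For arbitrary labels in $\R^m$ with bounded variance per coordinate, a $1$-Lipschitz
hypothesis with error at most $\opt+\eps$ can be found and evaluated in time
$(d+m)^{m\cdot\poly(1/\eps)}$.
\end{theorem}

This theorem is unconditional, and the time is polynomial for all fixed $m$ and $\eps$.
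To our knowledge, no algorithm subexponential in $d$ was known even for $m=2$.

\begin{theorem}[Exponential lower bounds (Theorem~\ref{thm:exp}, informal)]
\label{thm:i-exp}
Assume the exponential form of Feige's hypothesis. There is an absolute constant
$\eps_0>0$ such that, with noiseless labels and error $\eps_0$:
\begin{enumerate}
\item[(a)] properly learning $1$-Lipschitz maps $\R^m\to\R^m$ takes time $2^{\Omega(m)}$;
\item[(b)] learning convex $1$-Lipschitz functions on $\R^d$ by a convex hypothesis takes
time $2^{\Omega(d)}$, even if the hypothesis need not be Lipschitz.
\end{enumerate}
Under the polynomial form of the hypothesis, neither task has a polynomial-time algorithm.
\end{theorem}

Both classes are thus improperly learnable in polynomial time, and require exponential time
to learn properly.

\subsection{Our techniques}

\paragraph{Inputs that only look Gaussian.}
An efficient hypothesis that is accurate on Gaussian inputs must also appear accurate on
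any distribution that is computationally indistinguishable from the Gaussian. We construct
such distributions on which apparent accuracy contradicts the geometric constraint. The
target escapes the contradiction because it is hard to compute there.

\paragraph{A corrector defined by a log-concave measure.}
The corrector of~\cite{LMV2} uses sublevel sets, which have no analogue for vector values.
We weight each candidate value by the reciprocal of a soft count of the violations it
would cause, and output the weighted mean. The weights are strongly log-concave for every
input map, and this makes the mean $1$-Lipschitz.

\subsection{The scope of geometrically constrained learning}

Local correction converts improper learners into proper ones for monotone
functions~\cite{LRV,LV} and scalar Lipschitz functions~\cite{LMV2}, and constrained
regression gives robust classifiers~\cite{LMV1}. Both of our classes are convex, stable
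under Gaussian smoothing, and well approximated by polynomials. Our lower bounds show that
these features do not suffice. What matters in our proofs is the distance over which the
constraint acts. A Lipschitz map essentially takes values in a ball of radius
$O(\sqrt m)$, so violations involve points up to $O(\sqrt m)$ apart. Gaussian probes need
$e^{O(m)}$ trials to see that far, and Theorem~\ref{thm:i-exp} says that no other method
avoids exponential cost.

We do not determine the best Lipschitz constant achievable in polynomial time. Its
exponent lies between $1/4$ and $1/2$. We also do not know whether the lower bounds follow
from a worst-case assumption.

\subsection{Related work}

\paragraph{Learning with shape constraints.}
Our learner follows the outline of~\cite{LMV2}: fit a polynomial under a convex constraint,
clip it, and correct it using stored Gaussian probes. The constraint and the corrector are
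different. Regression by Kirszbraun extension of a sample was studied in~\cite{ZBKM}, with
sample bounds exponential in the dimension. Architectures that are Lipschitz~\cite{ALG} or
convex~\cite{AXK} by construction are covered by our lower bounds.

\paragraph{Computational barriers to robustness.}
Robust classification can be hard when ordinary classification is easy~\cite{BLPR}, and an
efficient robust classifier need not exist at all~\cite{DNV}. Those results build the
hardness into the input distribution. In ours, the input distribution is the standard
Gaussian.

\paragraph{Average-case reductions.}
Hiding a solution in an instance that looks random is known as quiet planting~\cite{KZ},
and it is a standard route to hardness of certification~\cite{BKW}. We turn edges into
Gaussians with the device of Ma and Wu~\cite{MW}, which was applied to hypergraphs and
tensors in~\cite{ZX,BB}. Passing from clauses to parities goes back to
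Feige~\cite{Feige}, whose hypothesis was used for hardness of learning in~\cite{DLS}.

\paragraph{Extension formulas.}
Azagra, Le Gruyer, and Mudarra~\cite{ALM} obtain a Kirszbraun extension as a partial
gradient of a $C^{1,1}$ function. Our corrector comes from combining that idea with the
regularization of Lasry and Lions~\cite{LL}, and then replacing infima and suprema by
Gaussian integrals. Covariance inequalities were used in a similar way to prove Lipschitz
bounds for entropic transport maps in~\cite{CP}.

\subsection{AI methodology}
The results and text of this paper were produced by an AI system. The proofs have not been
refereed or formally verified.

\section{Technical overview}

\subsection{Hiding a cliff}
The input in Theorem~\ref{thm:i-slack} consists of a multilinear map $J$ and a tuple $h$ of
arguments. The target evaluates $J$ at the normalized arguments. A Gaussian $J$ varies
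slowly, so the target is Lipschitz on almost all of the space.

We choose two tuples $h,h'$ at a small angle $\delta$ and plant a cliff in $J$ between
them, so that the output is $v$ at $h$ and $-v$ at $h'$. The profile of the cliff is the
majority polynomial on $2a-1$ variables, which is flat to order $a$ at both ends. Seen from
either end, the cliff is a sum of rank-one tensors of orders $j\ge a$ and norms about
$\sqrt m\,\delta^{-j}$. Such tensors are computationally hidden below norm $m^{j/4}$. For
large $a$, this allows $\delta$ to be nearly $m^{-1/4}$. Both inputs then look Gaussian,
their distance is about $m^{1/4}$, and their outputs are about $\sqrt m$ apart.

\subsection{Correcting a vector-valued map}
Given a bounded map $q$, the corrector gives the value $y$ at a point $w$ the weight
\[
  \left(\int\exp\frac{|q(z)-y|^2-|z-w|^2}{4\sigma^2}\,dz\right)^{-1},
\]
up to a rescaling of $z$. It averages $y$ over all pairs $(w,y)$, with $w$ a Gaussian
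perturbation of the query. The result is always $1$-Lipschitz, and its distance to $q$ is
controlled by one exponential moment of the noise sensitivity of $q$. A truncation of that
moment is a convex constraint that we can impose during regression.

\subsection{Turning a hypothesis into a refutation}
For Theorem~\ref{thm:i-exp}, the target is built from the optimal value of a sparse parity
problem with Gaussian weights and a Gaussian external field. The field makes the problem
concave, so labels can be computed, and it makes the optimizer nearly a uniformly random
assignment. A convex hypothesis lies above all of its tangent planes. It must therefore be
large at weights that correlate with a random assignment, even if the field gives no hint
of that assignment. Since it is small at random weights, it refutes random formulas. For
Lipschitz maps, monotonicity of $x\mapsto x-H(x)$ plays the role of the tangent planes.

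\section{Preliminaries}

\subsection{Notation and Gaussian facts}
We write $\gamma$ for the standard Gaussian measure, $|\cdot|$ for Euclidean and Frobenius
norms, $\|\cdot\|$ for the operator norm, and $\|f\|_2^2=\E_\gamma|f|^2$. We set
$\hat v=v/|v|$ and use $\odot$ for the entrywise product. For examples $(x,y)$ with
$x\sim\gamma$ and $y\in\R^m$, let
\[
  \err(H)=\Bigl(\tfrac1m\E|H(x)-y|^2\Bigr)^{1/2},\qquad \opt=\inf_{\Lip(g)\le1}\err(g).
\]
Let $U_t$ be the Ornstein--Uhlenbeck operator and $f^{\le k}$ the Hermite truncation of $f$.

\begin{fact}[{See \cite[Chapter 11]{OD} and \cite[Section 3]{LMV2}}]\label{fact:gauss}
If $g:\R^d\to\R^m$ is $1$-Lipschitz and $t>0$, then $U_tg$ is smooth and $1$-Lipschitz, and
\[
 \|g-\E g\|_2\le\sqrt m,\qquad \|g-U_tg\|_2\le\sqrt{tm},\qquad
 \|U_tg-(U_tg)^{\le k}\|_2\le e^{-tk}\sqrt m .
\]
A real polynomial $P$ of degree $k$ satisfies $\|P\|_s\le(s-1)^{k/2}\|P\|_2$ for $s\ge2$,
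and
\[
 |P(x)|+|\nabla P(x)|\le\|P\|_2\,[C(d+k+1)]^{k+1}(1+|x|)^k .
\]
\end{fact}

We also use the Gaussian Poincar\'e and concentration inequalities, and two classical
theorems.

\begin{fact}[Kirszbraun \cite{Kir}]\label{fact:kir}
An $L$-Lipschitz map from a subset of $\R^d$ to $\R^m$ has an $L$-Lipschitz extension to
$\R^d$.
\end{fact}

\begin{fact}[Brascamp--Lieb \cite{BL}]\label{fact:bl}
A probability density proportional to $e^{-W}$ on a convex set, with
$\nabla^2W\succeq I/s$, has covariance at most $sI$.
\end{fact}

\subsection{Computational model and assumptions}\label{sec:assumptions}
In the upper bound we count arithmetic operations, including exponentials and square
roots. In the lower bounds, a \emph{time-$t$ learner} is a randomized algorithm that runs
for $t$ steps and succeeds with probability at least $9/10$. Its output is a program that
evaluates the hypothesis in time $t$, to any fixed inverse-polynomial accuracy, at points
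of polynomial norm. Real numbers are read by requesting approximations, at unit cost per
bit of precision. All tests below have slack, so we do not mention evaluation errors again.

\begin{assumption}[Hypergraphic planted clique \cite{ZX,BB,LZ}]\label{ass:hpc}
Fix $r\ge3$ and $\eta>0$. Consider the $r$-uniform hypergraph on $N$ vertices that contains
each edge independently with probability $1/2$. No randomized polynomial-time algorithm
distinguishes it, with advantage bounded away from zero, from the same hypergraph with a
clique added on a uniformly random set of $\lceil N^{1/2-\eta}\rceil$ vertices.
\end{assumption}

A random 3-CNF of density $\Delta$ has $n$ variables and $\Delta n$ independent uniform
clauses, each on three distinct variables. A \emph{refuter} is a randomized algorithm that
accepts a random formula with probability at least $3/4$, and accepts each satisfiable
formula with probability at most $1/4$.

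\begin{assumption}[Feige's hypothesis \cite{Feige}, for randomized algorithms]
\label{ass:feige}
For every constant $\Delta$, no refuter runs in polynomial time. The \emph{exponential
form} asserts that for every $\Delta$ there is $c>0$ such that no refuter runs in time
$2^{cn}$.
\end{assumption}

The exponential form is supported by linear lower bounds on sum-of-squares
degree~\cite{Gri,Sch}.

\section{From hidden cliques to hidden cliffs}

The goal of this section is the following theorem.

\begin{theorem}[Hardness with polynomial slack]\label{thm:slack}
Fix $0<\eta<1/4$. There are $1$-Lipschitz maps $g_m:\R^d\to\R^m$, with $d=m^{O(1/\eta)}$
and $\|g_m\|_2^2=\Omega_\eta(m)$, that are computable in polynomial time outside a set of
measure $e^{-\Omega(m)}$ and have the following property. Under
Assumption~\ref{ass:hpc}, no polynomial-time learner, given examples $(x,g_m(x))$, outputs
for all large $m$ a hypothesis with
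\begin{equation}\label{eq:goal}
  \Lip(H)\le m^{1/4-\eta},\qquad \|H-g_m\|_2^2\le(1-\eta)\|g_m\|_2^2 .
\end{equation}
\end{theorem}

Constants in this section may depend on $\eta$. We set
\[
  a=\lceil4/\eta\rceil,\qquad r=2a-1,\qquad \delta=m^{-1/4+\eta/2}.
\]

\subsection{The target}
An input is a pair $x=(h,J)$, where $h=(h_1,\dots,h_r)\in(\R^m)^r$ and $J$ is an
$m\times m^r$ matrix. Define
\[
  \phi(h)=\hat h_1\otimes\dots\otimes\hat h_r,\qquad g_0(h,J)=J\phi(h).
\]

\begin{lemma}[A Lipschitz extension]\label{lem:target}
There is an $O(1)$-Lipschitz map $g$ that equals $g_0$ outside a set of measure
$e^{-\Omega(m)}$ and has $\|g\|_2^2=m+o(1)$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set where $|h_t|\ge\sqrt m/2$ for all $t$, and
$|J(w_1\otimes\dots\otimes w_r)|\le C\sqrt m$ for all unit vectors $w_t$. For large $C$, a
union bound over nets of the unit sphere gives $\gamma(\mathcal G)\ge1-e^{-\Omega(m)}$.
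Any two points of $\mathcal G$ satisfy $|\hat h_t-\hat h_t'|\le2|h_t-h_t'|/\sqrt m$.
Changing one argument at a time gives
\[
  |g_0(h,J)-g_0(h',J')|\le|J-J'|+2C\sum_t|h_t-h_t'| .
\]
Extend $g_0$ from $\mathcal G$ by Fact~\ref{fact:kir}, and project the values onto the ball
of radius $C\sqrt m$. The estimate of $\|g\|_2^2$ follows because $g_0(x)$ is a standard
Gaussian vector when $x\sim\gamma$.
\end{proof}

The map $g_m$ of the theorem is $g$ divided by this constant Lipschitz bound.

\subsection{Two nearby inputs with opposite outputs}
Given $h$, let $u_t$ be a unit vector orthogonal to $h_t$, for each $t$. Define $h_t'$ and
$u_t'$ by $|h_t'|=|h_t|$ and
\[
  \hat h_t'=\cos\delta\,\hat h_t+\sin\delta\,u_t,\qquad
  u_t'=\sin\delta\,\hat h_t-\cos\delta\,u_t .
\]
The map $(h,u)\mapsto(h',u')$ is an involution. The cliff is the tensor
\[
  \Psi(h,u)=(\sin\delta)^{-r}\sum_{S\subseteq[r],\ |S|\ge a}\
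  \bigotimes_{t\in S}u_t\otimes\bigotimes_{t\notin S}u_t' ,
\]
where the factor with index $t$ is always placed in position $t$. Expanding each $u_t'$
gives
\begin{equation}\label{eq:expand}
  \Psi(h,u)=\sum_{|T|\ge a}\lambda_T\bigotimes_{t\in T}u_t\otimes
  \bigotimes_{t\notin T}\hat h_t,\qquad |\lambda_T|\le2^r(\sin\delta)^{-|T|},
\end{equation}
where $\lambda_T$ is explicit and does not depend on $(h,u)$. In particular,
$\Psi(h,u)$ is orthogonal to $\phi(h)$.

Let $\cD$ be the law of
\[
  \bigl(h,\ J_0-2\,(J_0\phi(h))\,\Psi(h,u)^{\top}\bigr),
\]
where $(h,J_0)\sim\gamma$ and, given $(h,J_0)$, the $u_t$ are independent uniform unit
vectors orthogonal to $h_t$.

\begin{lemma}[A coupling of $\cD$ with itself]\label{lem:couple}
There are random points $X,X'$, each with law $\cD$, and a standard Gaussian vector
$v\in\R^m$, such that
\[
  g_0(X)=v,\qquad g_0(X')=-v,\qquad \E|X-X'|^2=O(\delta^2m).
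\]
\end{lemma}

\begin{proof}
Draw $(h,u)$ as above. Each $(\hat h_t,u_t)$ is a uniform orthonormal pair, independent of
$|h_t|$, so $(h',u')$ has the same law as $(h,u)$. Write $\phi,\Psi$ and $\phi',\Psi'$ for
the corresponding tensors. Let $G\in\R^{m\times m^r}$ and $v\in\R^m$ be further independent
standard Gaussians, and put
\begin{align*}
 X&=\bigl(h,\ G(I-\phi\phi^\top)+v(\phi-2\Psi)^\top\bigr),\\
 X'&=\bigl(h',\ G(I-\phi'\phi'^\top)-v(\phi'-2\Psi')^\top\bigr).
\end{align*}
Given $(h,u)$, the matrix $J_0=G(I-\phi\phi^\top)+v\phi^\top$ is standard Gaussian, and
$J_0\phi=v$. Hence $X\sim\cD$ and $g_0(X)=v$. The same argument with $(h',u',-v)$ applies to
$X'$.

Since $r=2a-1$, exactly one of $S$ and $[r]\setminus S$ has at least $a$ elements.
Therefore
\[
  \Psi+\Psi'=\bigotimes_{t=1}^r\frac{u_t+u_t'}{\sin\delta}
  =\bigotimes_{t=1}^r\bigl(\hat h_t+\tan(\delta/2)\,u_t\bigr).
\]
This tensor is within $O(\delta)$ of $\phi$, and so is $\phi'$. The matrix parts of $X$ and
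$X'$ differ by
\[
  G(\phi'\phi'^\top-\phi\phi^\top)+v\bigl(\phi+\phi'-2(\Psi+\Psi')\bigr)^\top,
\]
and each of the two terms has mean square $O(\delta^2m)$. Finally,
$\E|h-h'|^2\le r\delta^2m$.
\end{proof}

\subsection{Sampling the cliff from a hypergraph}

\begin{lemma}[Reduction]\label{lem:reduce}
Let $m=\lfloor N/(r+1)\rfloor+1$. A polynomial-time algorithm maps an $r$-uniform
hypergraph on $N$ vertices to a list of at most $N^{2r}$ points, with the following
properties.
\begin{enumerate}
\item[(a)] If the hypergraph is uniformly random, then each point has law $\gamma$.
\item[(b)] Suppose a clique of size $\lceil N^{1/2-\eta/2}\rceil$ is planted. For all but
an $o(1)$ fraction of its locations, one entry of the list has conditional law within
$o(1)$ of $\cD$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
We first describe how to turn a bit into a Gaussian. Let $\varphi$ be the standard normal
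density. For $|\mu|\le m^{-1/4}$, let $\varphi_\mu$ be the density of $z\sim N(\mu,1)$
conditioned on $\mu z\le1/2$. The condition fails with probability
$e^{-\Omega(\sqrt m)}$, so $\varphi_\mu\le(1+o(1))e^{1/2}\varphi\le2\varphi$. Replace the
bit $1$ by a sample from $\varphi_\mu$, and the bit $0$ by a sample from
$2\varphi-\varphi_\mu$. A fair bit becomes exactly $N(0,1)$. The constant bit $1$ becomes
$N(\mu,1)$, up to total variation $e^{-\Omega(\sqrt m)}$.

Split the vertices into parts $V_1,\dots,V_r$ of size $m-1$ and a remaining part $V_0$. A
\emph{guess} consists of integers $\omega_1,\dots,\omega_r\in[N]$ and a sequence of $r$
distinct vertices of $V_0$. For each guess we produce one point, as follows.
\begin{enumerate}
\item Draw $(h,J_0)\sim\gamma$ and uniformly random linear isometries
$O_t:\R^{V_t}\to h_t^\perp$. Let $v=J_0\phi(h)$.
\item For each $T\subseteq[r]$ with $|T|\ge a$, let
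$\mu_T=-2|v|\lambda_T\prod_{t\in T}\omega_t^{-1/2}$. If $|\mu_T|>m^{-1/4}$, reset it to
zero.
\item Form a tensor $Y_T$ indexed by $\prod_{t\in T}V_t$. To obtain an entry, take its
$|T|$ vertices together with the first $r-|T|$ guessed vertices. Convert the indicator of
this edge as above, with $\mu=\mu_T$.
\item For each $T$, replace the component of $J_0$ in the subspace
\[
 \mathcal V_T=\hat v\otimes\bigotimes_{t\in T}h_t^\perp\otimes\bigotimes_{t\notin T}\hat h_t
\]
by the image of $Y_T$ under the isometries $O_t$. Output $h$ and the resulting matrix.
\end{enumerate}
For a fixed guess, different entries use different edges. The subspaces $\mathcal V_T$ are
orthogonal to each other and to $\R^m\otimes\phi(h)$. Given $h$, $v$, and the isometries,
the discarded components of $J_0$ are thus standard Gaussians, independent of the rest.
If the hypergraph is uniformly random, their replacements have the same conditional law.
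This proves (a).

With probability $1-o(1)$, a planted clique meets every part in $\Theta(m^{1/2-\eta/2})$
vertices. Consider a guess in which $\omega_t$ is the size of its intersection with $V_t$,
and all guessed vertices lie in the clique. Except with probability $o(1)$ we have
$|v|\le2\sqrt m$, and then \eqref{eq:expand} gives
\[
  |\mu_T|=O\Bigl(\sqrt m\,\bigl(m^{1/4-\eta/2}/m^{1/4-\eta/4}\bigr)^{|T|}\Bigr)
  =O(m^{1/2-\eta a/4})=O(m^{-1/2}).
\]
So no $\mu_T$ is reset. Let $w_t\in\R^{V_t}$ be the indicator of the clique, scaled to unit
length. Up to total variation $o(1)$, the tensors $Y_T$ are independent standard Gaussians
shifted by $-2|v|\lambda_T\bigotimes_{t\in T}w_t$. The vectors $u_t=O_tw_t$ are independent
and uniform on the unit spheres of $h_t^\perp$. By \eqref{eq:expand}, the shifts add up to
$-2v\Psi(h,u)^\top$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
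Suppose that a learner achieves \eqref{eq:goal}. We run it on examples that we generate
ourselves, computing labels from $g_0$. By Lemma~\ref{lem:target}, all labels are correct
with probability $1-o(1)$. Rescale the output so that it approximates $g$. On success,
\[
  \Lip(H)=O(m^{1/4-\eta}),\qquad \E_\gamma|H-g|\le(1-\eta/2+o(1))\sqrt m .
\]
Call a point $x$ \emph{flagged} if $|H(x)-g_0(x)|>(1-\eta/3)\sqrt m$. Given a hypergraph,
answer ``planted'' if some point from Lemma~\ref{lem:reduce} is flagged. This takes
polynomial time. Fix a successful $H$, which is independent of the hypergraph.

The function $|H-g|$ is $O(m^{1/4})$-Lipschitz. By concentration, a Gaussian point is
flagged with probability $e^{-\Omega(\sqrt m)}$. A union bound shows that, for a uniformly
random hypergraph, we answer ``planted'' with probability $o(1)$.

Now take $X,X',v$ from Lemma~\ref{lem:couple}. We have
\[
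  \E|H(X)-H(X')|=O(m^{1/4-\eta}\delta\sqrt m)=o(\sqrt m).
\]
Hence, with probability $1-o(1)$,
\[
  |H(X)-v|+|H(X')+v|\ge2|v|-|H(X)-H(X')|\ge(2-o(1))\sqrt m ,
\]
and one of $X,X'$ is flagged. They have the same law, so a sample from $\cD$ is flagged
with probability at least $1/2-o(1)$.

Allowing for failure of the learner, we answer ``planted'' with probability at most
$0.1+o(1)$ without a clique, and at least $0.45-o(1)$ with one. This contradicts
Assumption~\ref{ass:hpc}.
\end{proof}

The proof uses the learner only to obtain $H$. Hard-wiring $H$ instead gives the statement
about circuits made in the introduction.

\section{A local corrector for vector-valued maps}\label{sec:corrector}

We turn to the upper bound. Fix $0<\sigma\le1$, $B\ge\sqrt m$, and a measurable map
$q:\R^d\to\R^m$ with $|q|\le B$. Let $\mathcal B\subseteq\R^m$ be the centered ball of
radius $2B$. For independent standard Gaussians $u,\xi\in\R^d$, put
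\[
  w=x+\sigma u,\qquad z=w+\sqrt2\,\sigma\xi,\qquad
  \bar w=\frac{w}{\sqrt{1+\sigma^2}},\qquad \bar z=\frac{z}{\sqrt{1+3\sigma^2}} .
\]
When $x\sim\gamma$, the points $\bar w$ and $\bar z$ are standard Gaussians with
correlation $\cos\vartheta$, where $\tan^2\vartheta=2\sigma^2/(1+\sigma^2)$.

\begin{definition}[Corrector]
Let $\cZ(w,y)=\E_\xi\exp\bigl(|q(\bar z)-y|^2/(4\sigma^2)\bigr)$. Let $\pi_x$ be the
probability measure on $\R^d\times\mathcal B$ with density proportional to
\[
  \frac{\exp(-|w-x|^2/(2\sigma^2))}{\cZ(w,y)} .
\]
The corrected map is $\cK[q](x)=\E_{(w,y)\sim\pi_x}[y]$.
\end{definition}

\begin{proposition}[Properness]\label{prop:proper}
For every such $q$, the map $\cK[q]$ is $1$-Lipschitz.
\end{proposition}

\begin{proof}
Write the expectation over $\xi$ as an integral over $z$, and expand the squares. This
gives
\[
  \log\cZ(w,y)=\frac{|y|^2-|w|^2}{4\sigma^2}+\Xi(w,y),
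\]
where $\Xi$ is the logarithm of an integral of exponentials of affine functions of $(w,y)$.
Thus $\Xi$ is convex. The density of $\pi_x$ is proportional to
\[
  \exp\left(\frac{\ip xw}{\sigma^2}-\frac{|w|^2+|y|^2}{4\sigma^2}-\Xi(w,y)\right).
\]
By Fact~\ref{fact:bl}, its covariance $\Sigma$ satisfies
$0\preceq\Sigma\preceq2\sigma^2I$, so $\|\Sigma-\sigma^2I\|\le\sigma^2$. Differentiating in
$x$ gives $D\cK[q](x)=\sigma^{-2}\operatorname{Cov}_{\pi_x}(y,w)$. This cross-covariance is
an off-diagonal block of $\Sigma-\sigma^2I$, so $\|D\cK[q](x)\|\le1$.
\end{proof}

The accuracy of the corrector is controlled by the quantity
\[
  \cN(q)=\E\exp\bigl(\beta|q(\bar z)-q(\bar w)|^2\bigr),\qquad
  \beta=\frac{1+\sigma^2/2}{4\sigma^2},\qquad x\sim\gamma .
\]

\begin{proposition}[Accuracy]\label{prop:accuracy}
$\|\cK[q]-q\|_2^2\le32\sigma^2\bigl(2\log\cN(q)+m\log(8/\sigma)\bigr)$.
\end{proposition}

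\begin{proof}
We compare $\pi_x$ with a simpler measure. Let $\bar q(w)=\E_\xi q(\bar z)$ and
$N(w)=\E_\xi\exp(\beta|q(\bar z)-q(\bar w)|^2)$. Jensen's inequality, and the bound
$|b+c|^2\le(1+\sigma^2/2)|b|^2+(1+2/\sigma^2)|c|^2$, give
\[
  \exp\frac{|y-\bar q(w)|^2}{4\sigma^2}\le\cZ(w,y)
  \le N(w)\exp\frac{|y-q(\bar w)|^2}{\sigma^4}.
\]
The ball $\mathcal B$ contains the ball of radius $\sqrt m$ about $q(\bar w)$. By Markov's
inequality, it holds at least half the mass of $N(q(\bar w),\sigma^4I/2)$. The upper bound
on $\cZ$ and Jensen's inequality therefore yield
\[
  \E_u\int_{\mathcal B}\frac{dy}{\cZ(w,y)}\ge\frac{(\pi\sigma^4)^{m/2}}{2\,\E_uN(w)} .
\]
Let $\pi_x^0$ be the law of $(w,\bar q(w)+\sqrt2\sigma G)$, with $G$ a fresh standard
Gaussian. The lower bound on $\cZ$ now shows that $\pi_x\le R(x)\,\pi_x^0$, where
$R(x)=2(2/\sigma)^m\,\E_uN(w)$.

Put $\lambda=1/(32\sigma^2)$. Using Jensen's inequality twice, and
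$\E e^{|G|^2/8}\le2^m$, we get
\begin{equation}\label{eq:pointwise}
  e^{\lambda|\cK[q](x)-q(x)|^2}\le R(x)\,\E_{\pi_x^0}e^{\lambda|y-q(x)|^2}
  \le R(x)\,2^m\,\E_{u,\xi}\,e^{2\lambda|q(\bar z)-q(x)|^2}.
\end{equation}

Now let $x\sim\gamma$. Identify a linear combination of $x,u,\xi$ with its coefficient
vector in $\R^3$. The angle between $x$ and $\bar w$ is $\arctan\sigma\le\vartheta$, so the
angle between $x$ and $\bar z$ is at most $2\vartheta$. Hence there is a unit combination
$x^*$ at angle exactly $\vartheta$ from both $x$ and $\bar z$. Since $2\lambda\le\beta/4$,
Cauchy--Schwarz gives
\[
  \E e^{2\lambda|q(\bar z)-q(x)|^2}
  \le\E\Bigl[e^{\beta|q(\bar z)-q(x^*)|^2/2}\,e^{\beta|q(x^*)-q(x)|^2/2}\Bigr]\le\cN(q).
\]
Also $\E R(x)=2(2/\sigma)^m\cN(q)$. To finish, take logarithms in \eqref{eq:pointwise},
average over $x$, and use concavity of the logarithm on each factor.
\end{proof}

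\begin{lemma}[Lipschitz maps have small $\cN$]\label{lem:pisier}
If $g:\R^d\to\R^m$ is smooth and $1$-Lipschitz, then $\cN(g)\le(2/\sigma)^m$.
\end{lemma}

\begin{proof}
We use the rotation argument of Maurey and Pisier~\cite{Pis}. For independent standard
Gaussians $x,x'$, let $x_t=x\cos t+x'\sin t$. Then $(x_0,x_\vartheta)$ has the law of
$(\bar w,\bar z)$, and each $(x_t,\dot x_t)$ has the law of $(x,x')$. Apply Jensen's
inequality to $g(x_\vartheta)-g(x_0)=\int_0^\vartheta Dg(x_t)\dot x_t\,dt$. This gives
\[
  \cN(g)\le\E\exp\bigl(\beta\vartheta^2|Dg(x)x'|^2\bigr)\le(1-2\beta\vartheta^2)^{-m/2}.
\]
Since $\vartheta\le\tan\vartheta$, we have
$2\beta\vartheta^2\le(1+\sigma^2/2)/(1+\sigma^2)\le1-\sigma^2/4$.
\end{proof}

\section{From the corrector to a proper learner}

\begin{theorem}[Agnostic proper learning]\label{thm:learner}
Let $x\sim\gamma$, and let $y\in\R^m$ satisfy $\E|y-\E y|^2\le V^2m$ for a known $V\ge1$.
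For $0<\eps,\delta\le1/4$, there is an algorithm that returns a deterministic formula
$H:\R^d\to\R^m$ such that, with probability at least $1-\delta$,
\[
  \Lip(H)\le1,\qquad \err(H)\le\opt+\eps .
\]
Its sample size, training time, and evaluation time are
$(d+m)^{m\cdot\poly(1/\eps)}\poly(V/\delta)$.
\end{theorem}

It suffices to reach error $\opt+O(\eps)$ with failure probability $O(\delta)$. Set
\[
  \sigma=\eps^2,\qquad B_0=3\sqrt m/\eps,\qquad B=3B_0/\eps,\qquad R=\sqrt d\,B/\eps .
\]
Let $\psi(s)=e^{\beta s^2}$ on $[0,2B]$, continued by its tangent line for $s>2B$. This
function is convex and increasing, and its Lipschitz constant $K\ge1$ is at most
$e^{m\cdot\poly(1/\eps)}$. Let
\[
  k=\lceil\eps^{-2}\log(2K\sqrt m/\eps)\rceil=m\cdot\poly(1/\eps).
\]
We write $\Lambda$ for a quantity of size $(d+m)^{m\cdot\poly(1/\eps)}$, which may change
from line to line. Let $\mathcal P$ be the convex set of mean-zero polynomial maps
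$p:\R^d\to\R^m$ of degree at most $k$ that satisfy
\begin{equation}\label{eq:constraints}
  \E\,\psi(|p(\bar z)-p(\bar w)|)\le2(2/\sigma)^m,\qquad
  \|(|p|-B_0)_+\|_2\le\eps\sqrt m,\qquad \|p\|_2\le\sqrt m .
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{LearnLipschitzMap}}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Training.}
\State Find $c\in\R^m$ and a polynomial map $p$ as in Lemma~\ref{lem:regress}. Set
$q=p/\sqrt{1+|p|^2/B^2}$.
\State With $N$ as in Lemma~\ref{lem:finite}, store independent
$u_1,\dots,u_N,\xi_1,\dots,\xi_N\sim\gamma$ and independent uniform points
$y_1,\dots,y_N\in\mathcal B$. These define
\[
 \widehat\cZ_i(x)=\frac1N\sum_{j}\exp\left(\frac1{4\sigma^2}
 \left|q\Bigl(\frac{x+\sigma u_i+\sqrt2\sigma\xi_j}{\sqrt{1+3\sigma^2}}\Bigr)-y_i\right|^2\right),
 \qquad
 \widehat\cK(x)=\frac{\sum_iy_i/\widehat\cZ_i(x)}{\sum_i1/\widehat\cZ_i(x)} .
\]
\Statex \textbf{Evaluation at $x$.}
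\State Let $\Pi x$ be the projection of $x$ onto the centered ball of radius $R$.
\State \Return $H(x)=c+\widehat\cK(\Pi x)/(1+\eps/B)$.
\end{algorithmic}
\end{algorithm}

\subsection{Learning the polynomial}

\begin{lemma}[Constrained regression]\label{lem:regress}
In time $\Lambda\poly(V/\delta)$, with probability $1-O(\delta)$, one can find $c\in\R^m$
and a degree-$k$ map $p$ such that $\err(c+p)\le\opt+O(\eps)$, and
\eqref{eq:constraints} holds with its right-hand sides doubled.
\end{lemma}

\begin{proof}
We first find a good point of $\mathcal P$. Let $g$ be $1$-Lipschitz with
$\err(g)\le\opt+\eps$. Shifting $g$ so that $\E g=\E y$ does not increase its error. Put
$g_1=U_{\eps^2}(g-\E g)$ and $p^*=g_1^{\le k}$. By Fact~\ref{fact:gauss},
\[
  \|p^*\|_2\le\sqrt m,\qquad \|p^*-g_1\|_2\le\eps/(2K),\qquad
  \err(\E y+p^*)\le\opt+3\eps .
\]
Since $\psi(s)\le e^{\beta s^2}$, Lemma~\ref{lem:pisier} bounds the first expression in
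\eqref{eq:constraints} by $(2/\sigma)^m+2K\|p^*-g_1\|_2\le2(2/\sigma)^m$. For the second,
let $b=|g_1|-\E|g_1|$. The Poincar\'e inequality, applied to $b$ and $b^2$, gives
$\E b^4\le5$. As $\E|g_1|\le\sqrt m$, we have
$(|g_1|-B_0)_+\le(b-2/\eps)_+\le\eps b^2/8$. This has $L_2$ norm at most $\eps/2$, so
$p^*\in\mathcal P$.

Let $F$ be the orthogonal projection of $y$ onto the mean-zero polynomial maps of degree at
most $k$ in $x$. We estimate $\E y$ and the Hermite coefficients of $F$ by sample means,
after subtracting one independent label from all others. With probability $1-\delta$, the
shifted labels have $L_2$ norm $O(V\sqrt{m/\delta})$. By H\"older's inequality and
Fact~\ref{fact:gauss}, each summand then has $L_{3/2}$ norm $O(5^{k/2}V\sqrt{m/\delta})$.
Independent centered variables satisfy
$\E|\sum_i X_i|^{3/2}\le2\sum_i\E|X_i|^{3/2}$~\cite{vBE}. So $\Lambda\poly(V/\delta)$
examples give estimates $c$ and $\widehat F$ with $|c-\E y|$ and $\|\widehat F-F\|_2$ at
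most $\eps\sqrt m$, with probability $1-O(\delta)$.

Now minimize $\|p-\widehat F\|_2$ over $\mathcal P$. As functions of the at most
$m(d+1)^k$ Hermite coefficients, the constraints are convex and $2K$-Lipschitz. They hold
at $p=0$ with slack at least $\eps$. By Fact~\ref{fact:gauss}, the variables defining them
have variance at most $\Lambda$ when $\|p\|_2\le2\sqrt m$. They can therefore be estimated
to accuracy $1/\Lambda$ from $\Lambda\poly(1/\delta)$ Gaussian samples. The ellipsoid
method with a weak membership oracle~\cite{GLS} returns a $p$ that satisfies the doubled
constraints and is optimal up to $\eps\sqrt m$. Thus
$\|p-F\|_2\le\|p^*-F\|_2+3\eps\sqrt m$.

By orthogonality, $m\err(\E y+p)^2$ equals $\|p-F\|_2^2$ plus a nonnegative constant that
does not depend on $p$. Hence $\err(c+p)\le\err(\E y+p^*)+4\eps$.
\end{proof}

\subsection{Making the corrector finite}

\begin{lemma}[Finite implementation]\label{lem:finite}
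For a suitable $N=\Lambda/\delta$, with probability $1-O(\delta)$, every $x$ with
$|x|\le R$ satisfies
\[
  |\widehat\cK(x)-\cK[q](x)|\le\eps,\qquad \|D\widehat\cK(x)\|\le1+\eps/B .
\]
\end{lemma}

\begin{proof}
We approximate values uniformly, and then use a crude bound on second derivatives to pass
to slopes. We work on the ball of radius $R+1$.

With probability at least $1-2/N$, all Gaussian probes have norm at most
$\sqrt d+2\sqrt{\log N}$. Apply Fact~\ref{fact:gauss} to the coordinates of $p$ and their
partial derivatives. It bounds the first two derivatives of every exponent in
$\widehat\cZ_i$ by $\Lambda(\log N)^k$. If functions $a_j$ have first and second
derivatives at most $D\ge1$, then those of $\log\sum_je^{a_j}$ are $O(D^2)$, and those of
$\sum_jy_je^{a_j}/\sum_je^{a_j}$ are $O(BD^2)$. These bounds do not depend on the number of
terms. Using them in turn gives
\[
  \|D\widehat\cK\|,\ \|D^2\widehat\cK\|\le\Lambda(\log N)^{4k}\le\Lambda N^{1/12},
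\]
where the last step uses $(\log N)^{4k}\le(48k)^{4k}N^{1/12}$.

Every exponential in $\widehat\cZ_i$ lies in $[1,e^{9B^2/(4\sigma^2)}]\subseteq[1,\Lambda]$.
Fix $x$. Apply Hoeffding's inequality to each $\widehat\cZ_i(x)$, conditionally on
$(u_i,y_i)$. Then apply it to the averages of $y_i/\cZ(x+\sigma u_i,y_i)$ and
$1/\cZ(x+\sigma u_i,y_i)$. The ratio of the expectations of these two averages is
$\cK[q](x)$. We obtain $|\widehat\cK(x)-\cK[q](x)|\le\Lambda N^{-1/3}$, except with
probability $O(N+m)\,e^{-N^{1/3}}$. A union bound over a net of mesh $1/N$, together with
the derivative bound, extends this estimate to the whole ball.

Let $|x|\le R$, let $e$ be a unit vector, and put $t=N^{-1/6}$. Taylor's theorem and
Proposition~\ref{prop:proper} give
\[
  |D\widehat\cK(x)e|\le\frac{|\widehat\cK(x+te)-\widehat\cK(x)|}{t}+\Lambda N^{1/12}t
  \le1+\Lambda N^{-1/12}.
\]
Taking $N$ large enough proves both claims.
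\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learner}]
We analyze Algorithm~\ref{alg:main} on the events of the two lemmas. Projection onto a ball
is $1$-Lipschitz, so $\Lip(H)\le1$ by Lemma~\ref{lem:finite}.

The clipping map $v\mapsto v/\sqrt{1+|v|^2/B^2}$ is $1$-Lipschitz and takes values of norm
at most $B$. It moves $v$ by at most $(|v|-B_0)_++B_0^3/(2B^2)$. Hence
\[
  \|q-p\|_2\le3\eps\sqrt m,\qquad
  \cN(q)\le\E\,\psi(|p(\bar z)-p(\bar w)|)\le4(2/\sigma)^m .
\]
Proposition~\ref{prop:accuracy} gives
$\|\cK[q]-q\|_2^2=O(\sigma^2m\log(1/\sigma))=O(\eps^2m)$. Finally, $|H-c-\cK[q]|$ is at most
$3\eps$ on the ball of radius $R$. It is at most $4B$ on the complement, which has measure
at most $d/R^2=\eps^2/B^2$. Altogether $\|H-(c+p)\|_2=O(\eps\sqrt m)$, and
Lemma~\ref{lem:regress} gives $\err(H)\le\opt+O(\eps)$. An evaluation of $H$ takes $N^2$
evaluations of $p$.
\end{proof}

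\section{From proper hypotheses to refutations}

\begin{theorem}[Exponential lower bounds]\label{thm:exp}
There are absolute constants $\eps_0>0$ and $\Delta$ with the following property. Let
$t(d)\ge d$ be nondecreasing. Suppose a time-$t(d)$ learner performs one of these tasks
from noiseless Gaussian examples.
\begin{enumerate}
\item[(a)] For every $1$-Lipschitz $g:\R^d\to\R^d$, it outputs a $1$-Lipschitz $H$ with
$\|H-g\|_2\le\eps_0\sqrt d$.
\item[(b)] For every convex $1$-Lipschitz $g:\R^d\to\R$, it outputs a convex
$H:\R^d\to\R$ with $\E|H-g|\le\eps_0$.
\end{enumerate}
Then random 3-CNFs of density $\Delta$ have a refuter with running time
$\poly(t((\Delta+1)n))$.
\end{theorem}

We put $\tau=10^{-4}$ and choose the remaining constants in this order: $\kappa$ small, $T$
large, $K$ large, $\zeta$ small, $\Delta$ large, and $\eps_0$ small. We set
$\theta=2000/\Delta$. Asymptotic notation refers to $n\to\infty$.

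\subsection{From clauses to parities}
Given a formula, delete every clause that contains a variable occurring more than $4\Delta$
times. Let $M$ be the number of remaining clauses. For $i\ne i'$, let $A_{ii'}$ count the
remaining clauses that contain both variables, and put $A_{ii}=0$. The refuter rejects
unless
\begin{equation}\label{eq:check}
  M\ge\Delta n/2,\qquad \bigl\|A-\tfrac{6\Delta}n\one\one^\top\bigr\|\le\zeta\Delta .
\end{equation}
A random formula passes this check with probability at least $0.98$
(Appendix~\ref{app:expansion}). From now on we assume \eqref{eq:check}. In particular,
$1000n\le\theta M\le2000n$.

Write the literals of clause $j$ as $\chi_{ji}s_i$, where $s\in\{\pm1\}^n$ and $+1$ means
true. Choose a uniformly random nonempty subset $e_j$ of its three variables, and define
\[
  F_j(s)=\prod_{i\in e_j}s_i,\qquad b_j=-\prod_{i\in e_j}(-\chi_{ji}).
\]
For a random formula, $b\in\{\pm1\}^M$ is uniform given the sets $e_j$. If $s^*$ satisfies
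clause $j$, then $\prod_i(1-\chi_{ji}s_i^*)=0$. Expanding this product shows that
$\E[b_jF_j(s^*)]=1/7$. So a satisfying assignment $s^*$ has
\begin{equation}\label{eq:corr}
  \ip b{F(s^*)}\ge M/8
\end{equation}
with probability $1-o(1)$ over the choice of the sets.

\subsection{A convex target with computable labels}
Let $d=n+M$, and write points of $\R^d$ as $x=(h,J)\in\R^n\times\R^M$. Let $C_T$ clip each
coordinate to $[-T,T]$, and put $P_J(s)=\ip{C_T(J)}{F(s)}$. Define
\begin{equation}\label{eq:f}
  f(h,J)=\max_{s\in[-1,1]^n}\Bigl\{\ip hs-\kappa|s|^2+\theta P_J(s)
  +\theta\sum_j(|J_j|-T)_+\Bigr\}.
\end{equation}
For fixed $s$, the expression in braces is piecewise linear in $J_j$, with successive
slopes $-\theta$, $\theta F_j(s)$, and $\theta$. Thus $f$ is convex, and each of its
subgradients has the form $(s,\theta y)$ with $s\in[-1,1]^n$ and $y\in[-1,1]^M$. In
particular, $\Lip(f)\le\sqrt{2n}$ for large $\Delta$. If the maximizer in \eqref{eq:f} is
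unique, then $s$ is that maximizer, and $y_j=F_j(s)$ whenever $|J_j|<T$. Note that $f$ does
not depend on $b$.

The target for task (b) is $f/\sqrt{2n}$. The target for task (a) is the proximal map
\[
  g(x)=\operatorname*{arg\,min}_{x'}\bigl\{\kappa f(x')+\tfrac12|x'-x|^2\bigr\}.
\]
It is $1$-Lipschitz, and $(x-g(x))/\kappa\in\partial f(g(x))$. Consequently $g(x)$ lies in
\[
  \Bx(x)=\{(h',J'):\|h'-h\|_\infty\le\kappa,\ \|J'-J\|_\infty\le\theta\}.
\]
Call $x$ \emph{regular} if $|P_J|\le2T\sqrt\Delta\,n$ on $[-1,1]^n$. Since $P_J$ is
multilinear, it suffices to check the vertices. By Hoeffding's inequality, a Gaussian point
is irregular with probability at most $2^{n+1}e^{-2n}\le e^{-n}$. If $x$ is regular and
$(h',J')\in\Bx(x)$, then
\begin{equation}\label{eq:bounded}
  |P_{J'}|\le2T\sqrt\Delta\,n+\theta M\le3T\sqrt\Delta\,n\qquad\text{on }[-1,1]^n .
\end{equation}

\begin{lemma}[Labels are computable]\label{lem:concave}
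If $x$ is regular, then the objective in \eqref{eq:f} is strongly concave in $s$ at every
point of $\Bx(x)$. Hence $f(x)$ and $g(x)$ can be computed to any precision in polynomial
time.
\end{lemma}

\begin{proof}
Let $(h',J')\in\Bx(x)$, and let $D$ be the Hessian of $P_{J'}$ at some $s\in[-1,1]^n$. For
$v\in[-1,1]^n$, the cubic polynomial $(\alpha_1,\alpha_2)\mapsto P_{J'}(\alpha_1s+\alpha_2v)$
obeys \eqref{eq:bounded} on $|\alpha_1|+|\alpha_2|\le1$. All norms on bivariate cubics are
equivalent, so $|v^\top Dv|\le CT\sqrt\Delta\,n$ for an absolute constant $C$.

Split a unit vector as $u=u_1+u_2$, where $u_1$ holds the entries larger than $K/\sqrt n$ in
absolute value. The preceding bound gives $|u_2^\top Du_2|\le CK^2T\sqrt\Delta$. Also
$\|u_1\|_1\le\sqrt n/K$, $\|u\|_1\le\sqrt n$, and $|D_{ii'}|\le TA_{ii'}$. By
\eqref{eq:check},
\[
  |u_1^\top D(u_1+2u_2)|\le2T\sum_{i,i'}|(u_1)_i|\,A_{ii'}\,|u_{i'}|
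  \le2T(\zeta+6/K)\Delta .
\]
Therefore $\theta\|D\|\le2000\,T(CK^2/\sqrt\Delta+2\zeta+12/K)\le\kappa$, by the order in
which the constants were chosen. The Hessian of the objective is at most $-\kappa I$.

The ellipsoid method~\cite{GLS} thus evaluates $f$ anywhere on $\Bx(x)$. A second
application minimizes the strongly convex function that defines $g(x)$ over this box.
\end{proof}

\subsection{Encoding the formula as an input}
The refuter draws a uniform $\rho\in\{\pm1\}^n$ and independent standard Gaussians
$\tilde h\in\R^n$ and $G\in\R^M$. It forms the point
\[
  Z=(\tilde h,\tilde J),\qquad \tilde J_j=|G_j|\,b_j\,F_j(\rho).
\]
For a random formula, $Z$ is standard Gaussian given the sets $e_j$.

For a satisfiable formula, the analysis compares $Z$ with a second point $X=(h,J)$. The
signs of $h$ are $\rho\odot s^*$. The magnitudes of its coordinates, and the vector $J$,
come from fresh Gaussians. Thus $X\sim\gamma$, the vector $h$ is independent of $\tilde h$,
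and $J$ is independent of $(h,Z)$.

\begin{lemma}[Tangent planes see the assignment]\label{lem:tangent}
For $X\sim\gamma$, with probability $1-o(1)$, every subgradient $\xi$ of $f$ at a point of
$\Bx(X)$ satisfies $\ip\xi X\le2n$. If \eqref{eq:corr} holds and $X,Z$ are coupled as above,
then with probability $1-o(1)$ every such $\xi$ also satisfies $\ip\xi{Z-X}\ge60n$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, the point $X=(h,J)$ is regular, and
\[
  \|h\|_1\le n,\qquad \#\{i:|h_i|\le\sqrt\kappa\}\le\sqrt\kappa\,n,\qquad
  \sum_{j:\,|J_j|\ge T-1}|J_j|\le\tau M/4 .
\]
Let $\xi=(s,\theta y)$ be a subgradient at $(h',J')\in\Bx(X)$. By Lemma~\ref{lem:concave},
$s$ is the unique maximizer there, and $y_j=F_j(s)$ unless $|J_j|\ge T-1$. So
$\ip yJ\le P_J(s)+\tau M/2\le\tau M$ for large $\Delta$. This gives
$\ip\xi X\le n+\theta\tau M\le2n$.

Next we show that $s$ is close to $\bar s=\sign(h)$. Optimality of $s$ and
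\eqref{eq:bounded} give
\[
  \ip{h'}{\bar s-s}\le\kappa n+6\theta T\sqrt\Delta\,n\le2\kappa n .
\]
Hence $\sum_i|h_i||\bar s_i-s_i|=\ip h{\bar s-s}\le4\kappa n$. Treating the coordinates
with $|h_i|\le\sqrt\kappa$ separately, we get $\|s-\bar s\|_1\le6\sqrt\kappa\,n$. Each
variable lies in at most $4\Delta$ sets $e_j$, so for small $\kappa$,
\[
  \|y-F(\bar s)\|_1\le\tau M/2+24\sqrt\kappa\,\Delta n\le\tau M .
\]
In particular, $|y-F(\bar s)|^2\le2\tau M$.

In the coupling, $\bar s=\rho\odot s^*$, so
$\ip{F(\bar s)}{\tilde J}=\sum_j|G_j|b_jF_j(s^*)$. By \eqref{eq:corr}, this sum has mean at
least $\sqrt{2/\pi}\,M/8$. With probability $1-o(1)$ it is at least $M/11$, and also
$|\tilde J|^2\le2M$ and $\|\tilde h\|_1\le n$. Then
\[
  \ip\xi Z\ge-n+\theta M\bigl(1/11-2\sqrt\tau\bigr)\ge69n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The refuter runs the learner on the relevant target, computing labels by
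Lemma~\ref{lem:concave}. If the learner asks for more than $2^{n/2}$ examples, we decide
satisfiability by exhaustive search instead, which is within the time bound. Otherwise all
examples are regular, and so correctly labeled, except with probability $o(1)$. Given the
sets $e_j$, the hypothesis is independent of $b$, $X$, and $Z$.

The learner fails with probability at most $0.1$, and a random formula fails
\eqref{eq:check} with probability at most $0.02$. It therefore suffices to give a test that
errs with probability at most $0.05$ when the hypothesis meets its guarantee.

\paragraph{Task (a).}
Put $Q(x)=(x-H(x))/\kappa$ and $\xi(x)=(x-g(x))/\kappa$. Recall that $\xi(x)$ is a
subgradient of $f$ at a point of $\Bx(x)$. If $\eps_0$ is small enough, Markov's inequality
gives $|Q-\xi|\le n/(4\sqrt d)$ on a set of measure $0.99$. We accept if
\begin{equation}\label{eq:test}
  |Q(Z)|\le2\sqrt n\qquad\text{and}\qquad\ip{Q(Z)}Z\le3n .
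\end{equation}
With probability $1-o(1)$, we have $|X|,|Z|\le2\sqrt d$ and $|h|\le2\sqrt n$. For a random
formula, $Z\sim\gamma$. Then \eqref{eq:test} holds with probability $0.99-o(1)$, by the
first part of Lemma~\ref{lem:tangent} and the bound $|\xi|\le\sqrt{2n}$.

Suppose the formula is satisfiable. Since $H$ is $1$-Lipschitz,
$\ip{Q(Z)-Q(X)}{Z-X}\ge0$. By Lemma~\ref{lem:tangent}, with probability $0.99-o(1)$,
\[
  \ip{Q(Z)}{Z-X}\ge\ip{Q(X)}{Z-X}\ge59n .
\]
On the other hand, $J$ is independent of $Q(Z)$. So, except with probability $o(1)$,
\eqref{eq:test} implies $|\ip{Q(Z)}X|\le2\sqrt n\,|h|+n\le5n$, and hence
$\ip{Q(Z)}{Z-X}\le8n$. We therefore accept with probability at most $0.01+o(1)$.

\paragraph{Task (b).}
Multiply the hypothesis by $\sqrt{2n}$. Then $|H-f|\le100\eps_0\sqrt{2n}$ on a set
$\mathcal G$ of measure $0.99$. Draw a fresh $Y\sim\gamma$, and accept if
$H(Z)\le H(Y)+n$. The variance of $f$ is at most $2n$, so a random formula is accepted with
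probability $0.98-o(1)$.

Suppose the formula is satisfiable. Let $X^-=X-\alpha(Z-X)$, where $\alpha=c_0/\sqrt d$. The
first block of $X^-$ is a centered Gaussian with covariance $(1+O(\alpha))I$. Given
$(h,Z)$, the second block has law $N(-\alpha\tilde J,(1+\alpha)^2I)$. By the chain rule and
convexity, the relative entropy of $X^-$ with respect to $\gamma$ is $O(\alpha^2d)$. For a
small absolute constant $c_0$, Pinsker's inequality puts $X^-$ within total variation
$0.01$ of $\gamma$. Hence $X,X^-,Y\in\mathcal G$ with probability at least $0.96$.

With probability $1-o(1)$, we also have $\alpha\|Z-X\|_\infty=o(1)$, so $X^-\in\Bx(X)$.
Applying Lemma~\ref{lem:tangent} to a subgradient at $X^-$ gives
$f(X)-f(X^-)\ge60\alpha n$. The point $X$ lies on the segment from $X^-$ to $Z$, so
convexity of $H$ yields
\[
  H(Z)-H(X)\ge\frac{H(X)-H(X^-)}{\alpha}\ge60n-\frac{200\eps_0\sqrt{2nd}}{c_0}\ge59n
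\]
for small $\eps_0$. Finally, $|f(X)-f(Y)|=o(n)$ with probability $1-o(1)$. Thus we accept
with probability at most $0.04+o(1)$.
\end{proof}

\appendix
\section{Random formulas pass the spectral check}\label{app:expansion}

We prove that for every $\zeta>0$ and all large $\Delta$, a random formula satisfies
\eqref{eq:check} with probability at least $0.98$ for large $n$. We use the following lemma
of Bilu and Linial.

\begin{fact}[{\cite[Lemma 3.3]{BiL}}]\label{fact:bilu}
Let $0<\alpha\le D$. Let $W$ be a symmetric matrix whose rows have $\ell_1$ norm at most
$D$ and whose diagonal entries are at most $\alpha$ in absolute value. If
$|\one_U^\top W\one_V|\le\alpha\sqrt{|U||V|}$ for all disjoint $U,V$, then
$\|W\|=O(\alpha(1+\log(D/\alpha)))$.
\end{fact}

The matrix $W=A-\frac{6\Delta}n\one\one^\top$ has rows of $\ell_1$ norm at most $14\Delta$,
so $|\one_U^\top W\one_V|\le14\Delta|U|$. Fix a small $\nu>0$. We claim that
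\begin{equation}\label{eq:disc}
  |\one_U^\top W\one_V|\le\nu\Delta v\qquad
  \text{for all disjoint $U,V$ with }|U|\le|V|=v .
\end{equation}
The geometric mean of the two bounds lets us take $\alpha=\sqrt{14\nu}\,\Delta$ in
Fact~\ref{fact:bilu}. This gives $\|W\|\le\zeta\Delta$ once $\nu$ is small. To prove the
claim, let $\nu'$ be small in terms of $\nu$.

Suppose $v\le\nu'n$. The rank-one term contributes at most $6\Delta v^2/n\le\nu\Delta v$,
with sign opposite to that of $A$. A clause contributes at most $2$ to
$\one_U^\top A\one_V$, and it meets both sets with probability at most $7v^2/n^2$. By the
Chernoff bound, \eqref{eq:disc} fails for a given pair with probability at most
\[
  \Bigl(\frac{14ev}{\nu n}\Bigr)^{\nu\Delta v/2}\le\Bigl(\frac v{en}\Bigr)^{\nu\Delta v/4}.
\]
There are at most $(en/v)^{2v}$ pairs for each $v$. For $\Delta\ge12/\nu$, the total failure
probability is $o(1)$.

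Suppose $v>\nu'n$. Before any clause is deleted, $\one_U^\top W\one_V$ has mean
$O(\Delta)$. By Hoeffding's inequality, it exceeds $\nu\nu'\Delta n/2$ in absolute value
with probability $e^{-\Omega((\nu\nu')^2\Delta n)}$. For large $\Delta$, this permits a
union bound over all $4^n$ pairs. Each variable occurs $3\Delta$ times on average, so a
given clause is deleted with probability $e^{-\Omega(\Delta)}$. For large $\Delta$, with
probability $0.99$, at most $\nu\nu'\Delta n/4$ clauses are deleted. This proves
\eqref{eq:disc}, and it also gives $M\ge\Delta n/2$.

\end{document}
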